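# The Price of Synchronized Starts in WiFi 6 Deadline Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

WiFi 6 sends packets in parallel on resource units (RUs), but all packets of one transmission must start together. Jain et al. modelled this rule as the scheduling problem DPMSS and approximated its optimum. We ask what the rule itself costs. Its *price* is the worst-case ratio, over arbitrary packet profits, between the best schedule without the rule and the best schedule with it.

Suppose that each packet can be delayed by $\sigma$ times its transmission time, and that transmission times differ by a factor of at most $\Delta$. On $m$ identical RUs, we show that the price is
$$\Theta\left(\min\left\{m,\ 1+\frac{1+\ln\Delta}{\ln(1+\sigma)}\right\}\right).$$
If $\Delta=\sigma^\beta$ for a fixed $\beta\ge0$ that is not an odd integer, then the worst such price over all $m$ tends to the integer $\lceil(\beta+1)/2\rceil$ as $\sigma\to\infty$. It jumps at $\Delta=\sigma,\sigma^3,\sigma^5,\dots$.

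We also determine the price for unrelated RUs up to a constant factor. Finally, if rates are proportional to RU widths, the widths divide the channel, and a full-channel RU is available, then the price is exactly 2 for every $\sigma$.

## 1 Introduction

A factory network carries packets that differ widely in size, urgency and importance. How much of this traffic arrives on time depends both on the scheduler and on the rules of the protocol.

**Background on Synchronized Starts:** Jain, Mishra, Das, Wiese, Bhattacharya and Maity [1] introduced Deadline-aware Parallel Machines Scheduling with Synchronized start (DPMSS). Packets are jobs, RUs are machines, and a transmission is a batch of jobs with a common start time. They identify the common start as a main difference between WiFi 6 and 5G, and give a $(12+\varepsilon)$-approximation for the total profit of packets delivered on time.

**What Does the Rule Cost?** That guarantee compares an algorithm with the best synchronized schedule. It leaves open how much profit even this best schedule has lost. Without slack, a factor of $m$ is easily lost, because packets with staggered release times cannot share a batch. One might expect generous deadlines to remove the loss, since packets can then wait for each other. We show that no fixed amount of slack keeps the loss bounded.

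**Challenges:** Putting two long packets into one batch may delay one of them by only a tiny fraction of its length. That delay can still cover the entire window of a much shorter packet. An upper bound must control these overruns at all scales simultaneously. A lower bound must force them even though every packet has many possible positions.

**Our Approach:** For the lower bound, we place packets in a sequence of shrinking gaps, so that none fits into a later gap. Between the gaps we repeat the instance at a smaller scale. For the upper bound, we group the packets of an asynchronous schedule into bundles, and let each bundle borrow its start time from a packet of another bundle. In both arguments, one more unit of price corresponds to a factor of about $\sigma^2$ in packet length.

Our contributions are as follows. Profits are arbitrary throughout.

1. We determine the price up to absolute constant factors for all $m$, $\sigma$ and $\Delta$, both for identical RUs and for general DPMSS (Theorem 3).
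2. For sufficiently many identical RUs and large slack, we show that the price rises from $K$ to $K+1$ when $\sigma$ is of order $\Delta^{1/(2K-1)}$ (Theorem 4).
3. We show that the freedom to re-split the channel brings the price to exactly 2, provided that rates are proportional to widths, widths divide the channel, and the full channel is an RU (Theorem 13).

## 2 Related Work & Motivation

### 2.1 Related Work

**Scheduling with Deadlines:** Bar-Noy, Guha, Naor and Schieber [2] gave constant-factor approximations for weighted throughput on asynchronous machines. See [3, 4] for recent progress on throughput maximization. Throughput with batching was studied in [5] and, for WiFi 6, in [1]. These works compare an algorithm with the optimum of its own model. To our knowledge, the gap between the synchronized and asynchronous throughput optima has not been studied.

**The Price of a Restriction:** The closest result in spirit is by Alon, Azar and Berlin [6]. They show that allowing only $k$ preemptions per job costs a factor $\Theta(\min\{\log_{k+1}n,\log_{k+1}\Delta\})$ on $n$ jobs. In our comparison both schedules are non-preemptive. A batch also resembles a shelf in strip packing, where there are no time windows and shelves lose only a constant factor [7]. Synchronous and asynchronous costs of executing task graphs are compared in [8].

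**Techniques We Reuse:** Lemma 2 is the colouring argument of [2]. Shifting groups along a sorted order follows the idea of linear grouping [9]. Discarding a random range of sizes is a form of the shifting technique [10].

### 2.2 Why Slack Is Not Enough

Consider two packets that run asynchronously in $[0,10)$ and $[1,10)$, each starting at its release time. A burst of urgent short packets occupies $[10,11)$. A batch containing both long packets starts at time 1 or later and lasts 10 time units, so at its earliest position it covers the burst. Waiting does not help if all later gaps between bursts are shorter than 9.

The scheduler must therefore either send long packets one at a time or give up bursts. Each burst can pose the same choice again at a smaller scale.

## 3 Problem Definition

### 3.1 Problem Model

We use the model of [1]. A job $j$ has a release time $r_j$, a deadline $d_j$ and a profit $w_j\ge0$. A machine $i$ has a bandwidth $b_i\le B$ and needs time $p_{ij}>0$ for job $j$. Some pairs $(i,j)$ may be unusable, for instance because $p_{ij}$ exceeds the transmission limit $\delta$. The *feasible starts* of $j$ on $i$ form the range $[r_j,d_j-p_{ij}]$. Execution intervals are half-open.

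A *bundle* is a set of jobs assigned to distinct usable machines of total bandwidth at most $B$. A *batch* is a bundle with a common feasible start, and it lasts until its longest job ends.

- A *synchronized* schedule consists of batches that are disjoint in time and share no job. Its maximum profit, SYNC, is the DPMSS optimum.
- An *asynchronous* schedule gives each selected job its own machine and feasible start, so that the jobs running at any moment form a bundle. Its maximum profit is ASYNC.

Clearly $\mathrm{ASYNC}\ge\mathrm{SYNC}$.

**Definition 1 (Price of synchronization).** An instance has *slack* $\sigma$ if $d_j-r_j\ge(1+\sigma)p_{ij}$ for all usable pairs. It has *spread* $\Delta$ if any two usable processing times differ by a factor of at most $\Delta$.

Let $\Pi^{\rm gen}(m,\sigma,\Delta)$ be the supremum of ASYNC/SYNC over such instances with $m$ machines. Let $\Pi(m,\sigma,\Delta)$ be the same supremum for *identical* machines, where $p_{ij}=p_j$ and all $m$ machines can be active together. This case corresponds to a fixed equal split of the channel.

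We allow real data, which makes no difference to the comparison with [1]. With integer data, rounding all batch starts down preserves feasibility, and one can take $\Delta\le\delta$. For rational $\sigma$, our lower-bound instances can be scaled to integers.

### 3.2 A Load Viewpoint

A *placement* of a bundle is an interval $[t,t+\ell)$ such that $t$ is a feasible start for all its jobs and $\ell$ is at least their largest processing time. A *plan* is a family of job-disjoint bundles $A$, each with a random placement $I_A$ taking finitely many values. Its *load* is
$$\sup_t\sum_A\Pr[t\in I_A].$$

**Lemma 2 (after [2]).** Given a plan of load at most $\Lambda$, one can randomly select pairwise disjoint placements, at most one per bundle, so that $A$ receives $I$ with probability exactly $\Pr[I_A=I]/(1+\Lambda)$.

*Proof.* Process the pairs $(A,I)$ in order of left endpoint. Give each pair a subset of $[0,1+\Lambda]$ of measure $x=\Pr[I_A=I]$. This subset must avoid those of the earlier pairs that overlap $I$ or have the same bundle.

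Earlier overlapping placements contain the left endpoint of $I$, so they use measure at most $\Lambda$. Earlier pairs of the same bundle use at most $1-x$. Hence the subset exists. Finally, draw a uniform point of $[0,1+\Lambda]$ and select the pairs whose subsets contain it. ∎

### 3.3 Main Results

**Theorem 3.** For all $m\ge1$, $\sigma>0$ and $\Delta\ge1$, with absolute implied constants,
$$\Pi(m,\sigma,\Delta)=\Theta\left(\min\left\{m,\ 1+\frac{1+\ln\Delta}{\ln(1+\sigma)}\right\}\right),$$
$$\Pi^{\rm gen}(m,\sigma,\Delta)=\Theta\big(\min\{m,\ (1+\ln\Delta)(1+1/\sigma)\}\big).$$

**Theorem 4.** For every $\eta\in(0,1)$ there is $c\in(0,1)$ such that the following hold for all $\sigma,\Delta\ge1$ and all integers $K,m\ge1$.

(a) If $\Delta\le(c\sigma)^{2K-1}$, then $\Pi(m,\sigma,\Delta)\le(1+\eta)K$.

(b) If $\Delta\ge(\sigma/c)^{2K-1}$ and $m\ge K/c$, then $\Pi(m,\sigma,\Delta)\ge(1-\eta)(K+1)$.

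**Corollary 5.** If $\beta\ge0$ is not an odd integer, then
$$\lim_{\sigma\to\infty}\ \sup_m\ \Pi(m,\sigma,\sigma^\beta)=\left\lceil\frac{\beta+1}{2}\right\rceil.$$

*Proof.* Let $K$ be the right-hand side, so that $2K-3<\beta<2K-1$. For large $\sigma$, apply (a) with $K$ and, if $K\ge2$, apply (b) with $K-1$. For $K=1$, use $\Pi\ge1$. ∎

## 4 Lower Bounds

Most of this section proves the following lemma.

**Lemma 6.** Let $L\ge1$ and $s\ge0$ be integers, and put $\lambda=\lceil\sigma\rceil+1$ and $N=L\lambda$. If $\Delta\ge(6N)^{2s+1}$, then
$$\Pi(m,\sigma,\Delta)\ \ge\ \frac{2-1/m+sL/(L+2)}{1+3/L+s/m}.$$

### 4.1 A Recursive Instance

We build instances $G_0,G_1,\dots$ on $m$ identical machines, where $G_k$ spans $[0,S_k)$. Every job has $d_j=r_j+\lambda p_j$, so the slack condition holds. Let $R=N+2\lambda$.

**The base instance.** Let $S_0=N\lambda$. The instance $G_0$ contains:

- $N$ *tiny* jobs of length 1 and profit $1/N$, released at $0,\lambda,\dots,(N-1)\lambda$;
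- $(m-1)\lambda$ jobs of *level 0*, each of length $N$ and profit $1/(m\lambda)$, released at 0.

**The recursive step.** Write $S=S_{k-1}$. The instance $G_k$ consists of $R$ consecutive *periods*. Period $g$ is a copy of $G_{k-1}$ followed by a *gap* $[t_g,e_g)$ of length
$$x_g=4S\cdot\max\{2N+2-g,\ N+1\}.$$
Each gap $g\le N$ has a *group* of $m$ jobs of *level $k$*. For $i=0,\dots,m-1$, job $i$ of the group is released at $t_g+2Si/m$. Its length is $x_g-2Si/m$, so it ends at $e_g$ if started immediately. Its profit is $R^{k-1}/m$.

Since the gaps shrink, every job $j$ of group $g$ satisfies
$$p_j>x_g-2S\ge x_{g'}+2S\qquad\text{for all }g'>g.\tag{1}$$

All windows stay within the span of $G_k$. Indeed, a level-$k$ deadline is at most $e_N+\lambda x_1$, and the last $2\lambda$ periods have total length at least $2\lambda x_R\ge\lambda x_1$.

**Spread.** We have $S_0\le N^2$ and $S_k\le R(8N+5)S_{k-1}\le33N^2S_{k-1}$. The longest job of $G_s$ has length $N$ if $s=0$, and $(8N+4)S_{s-1}$ otherwise. In both cases this is at most $(6N)^{2s+1}$. The shortest job has length 1.

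**Asynchronous profit.** All jobs can be scheduled. In each copy of $G_0$, one machine serves the tiny jobs and the others serve level 0. Each group runs in its own gap. There are $NR^{s-k}$ groups of level $k$ in $G_s$, so
$$\mathrm{ASYNC}(G_s)=R^s\left(2-\frac1m+\frac{sL}{L+2}\right).\tag{2}$$

### 4.2 Analysis

We charge synchronized profit to a measure $\nu$ on the time axis. It spreads mass 1 uniformly over each copy of $G_0$, so a copy of $G_k$ has mass $R^k$.

**Lemma 7.** For $0\le y\le S_k$, the first $y$ time units of a copy of $G_k$ have mass at least $R^ky/(2S_k)$.

*Proof.* This is clear for $k=0$. Let $k\ge1$ and $S=S_{k-1}$. If $y\le S$, use induction and $S_k\ge RS$.

Otherwise the prefix contains $n\ge1$ complete copies of $G_{k-1}$. If $n=R$, we are done. If $n<R$, the next copy ends after $y$, so
$$y\le n(S+x_1)+S\le n(8N+6)S\le 2nS_k/R.$$
The last step holds because every period has length at least $(4N+5)S$. The mass is thus at least $nR^{k-1}\ge R^ky/(2S_k)$. ∎

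**Lemma 8.** $\mathrm{SYNC}(G_s)\le R^s(1+3/L+s/m)$.

*Proof.* Fix a synchronized schedule. Call a batch *heavy* if it contains a job that is not tiny. Let $I=[t,e)$ be a heavy batch, and let $k$ be the highest level of its jobs. We compare its non-tiny profit with $\nu(I)$.

If $k=0$, this profit is at most $1/\lambda$. That is the mass of the execution interval of any level-0 job, so the profit is at most $\nu(I)$.

If $k\ge1$, this profit is at most $R^{k-1}$, and there are two cases.

- **Case 1: some level-$k$ job of the batch starts outside its own gap.** Then $t$ lies in a later period $g'$ of the same copy of $G_k$. By (1), the job ends more than $S_{k-1}$ after the end of period $g'$. Its window lies within the copy of $G_k$, so period $g'+1$ exists, and $I$ contains that period's copy of $G_{k-1}$. Hence $\nu(I)\ge R^{k-1}$.

- **Case 2: every level-$k$ job of the batch starts in its own gap.** These jobs belong to one group. Tiny jobs and jobs of lower levels cannot start in this gap, so the batch consists of $n$ jobs of that group.

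  Their release times span at least $2S_{k-1}(n-1)/m$. The earliest of them is delayed by at least this amount, and overruns the gap by the same amount. It therefore covers either the whole next copy of $G_{k-1}$ or a prefix of at least that length. By Lemma 7,
  $$\nu(I)\ge R^{k-1}(n-1)/m.$$
  The profit exceeds $\nu(I)$ by at most $R^{k-1}/m$.

Case 2 occurs at most once per group, because every such batch covers the last moments of the gap. The total excess is therefore at most $\sum_{k=1}^sNR^{s-k}R^{k-1}/m\le sR^s/m$.

It remains to count the scheduled tiny jobs. Their windows $[r_j,d_j)$ are disjoint, and the mass of each window equals the job's profit. If the window meets no heavy batch, we charge the job to this mass, which has not been used so far.

If the window meets a heavy batch $[t,e)$, it must contain $t$ or $e$. Otherwise $t<r_j$ and $e\ge d_j$, and the job could not be scheduled at all. Heavy batches have length at least $N$, so at most $\lambda+1$ of them meet a given copy of $G_0$. These tiny jobs therefore contribute at most $2(\lambda+1)/N\le3/L$ per copy.

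There are $R^s$ copies of $G_0$, and the total mass is $R^s$. Adding the three contributions proves the lemma. ∎

Lemma 6 follows from (2) and Lemma 8.

*Proof of Theorem 4(b).* Take $L=\lceil6/\eta\rceil$, $s=K-1$ and $c\le1/(18L)$. Since $\lambda\le3\sigma$, we have $6N\le\sigma/c$. Also $m\ge KL$. Lemma 6 gives
$$\Pi\ge(K+1)\frac{1-2/L}{1+4/L}\ge(1-\eta)(K+1).\qquad∎$$

### 4.3 Small Slack and Unrelated Machines

**Lemma 9.** Let $D=1+\lfloor\log_2\Delta\rfloor$ and $n=\max\{1,\lceil1/\sigma\rceil-1\}$. Then $\Pi^{\rm gen}\ge\min\{m,nD\}/4$. If $\sigma<1$, the same bound holds for $\Pi$.

*Proof.* Let $H\ge(1+\sigma)2^D$ be a multiple of $2^D$. Choose $\min\{m,nD\}$ distinct pairs $(k,i)$ with $0\le k<D$ and $0\le i<n$. For each pair, create a stream of jobs of length and profit $2^k$. They are released at $(z+i/n)2^k$ for $0\le z<H/2^k$, with windows of length $(1+\sigma)2^k$. Each stream fits on one machine and has profit $H$.

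If $\sigma<1$, then $\sigma<1/n$, so jobs of equal length have no common feasible start. If $\sigma\ge1$, then $n=1$, and we make each stream usable only on its own machine. In both cases a batch has at most one job of each length, so its profit is less than twice its duration. All windows lie in $[0,2H]$, which gives $\mathrm{SYNC}\le4H$. ∎

*Proof of the lower bounds in Theorem 3.* We have $n\ge(1+1/\sigma)/3$ and $D\ge(1+\ln\Delta)/2$. Lemma 9 therefore settles $\Pi^{\rm gen}$, and also $\Pi$ when $\sigma<1$.

Let $\sigma\ge1$. If $\Delta<(1+\sigma)^5$, the bound $\Pi\ge1$ suffices. Otherwise take $L=1$, so that $6N\le(1+\sigma)^5$, and take the largest $s$ with $(1+\sigma)^{10s+5}\le\Delta$. Lemma 6 gives
$$\Pi\ge\frac{1+s/3}{4+s/m}=\Omega(\min\{m,s+1\}),$$
and $s+1=\Omega(\ln\Delta/\ln(1+\sigma))$. ∎

## 5 Algorithms for Synchronizing a Schedule

Fix an optimal asynchronous schedule and ignore the jobs it omits. Let job $j$ start at $a_j$ and take time $p_j$. Its range of feasible starts contains $a_j$ and has length at least $\sigma p_j$.

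Call $j$ *forward* if this range contains $[a_j,a_j+\sigma p_j/2]$. Otherwise call it *backward*, in which case the range contains $[a_j-\sigma p_j/2,a_j]$.

### 5.1 A Bound for General DPMSS

**Lemma 10.** $\Pi^{\rm gen}\le\min\{m,\ 2\lceil4/\min\{\sigma,1\}\rceil(1+\lfloor\log_2\Delta\rfloor)\}$.

*Proof.* The jobs of any one machine form a synchronized schedule, which gives the bound $m$.

For the second bound, split the jobs by direction and into length classes $[P,2P)$. For one such part, cut time into cells of length $g=\min\{\sigma,1\}P/2$. The jobs starting in a cell are all running at its right endpoint, so they form a bundle. Start this bundle at the right endpoint if the jobs are forward, and at the left endpoint otherwise.

Cells whose indices agree modulo $\lceil2P/g\rceil$ give disjoint batches. We have partitioned the jobs into at most the stated number of synchronized schedules, and we keep the best one. ∎

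### 5.2 Algorithm for Identical Machines

We now prove Theorem 4(a). Let $\varepsilon=1/E$ for an integer $E\ge4$. We may replace $\sigma$ by $\lfloor\sigma\rfloor$, at the cost of a factor 2 in $c$.

The main step turns a whole band of lengths, with ratio up to $\varepsilon^4\sigma^2$, into a plan of load close to 1.

**Lemma 11 (Bundling).** Let $P,Q,\gamma>0$ be rational, with $P\le\gamma\le\varepsilon^2\sigma P$ and $Q\le\varepsilon^2\sigma\gamma$. Any set of scheduled jobs with lengths in $[P,Q]$ can be partitioned into the bundles of a plan with placements $[X_A,X_A+\ell_A)$, where each $\ell_A$ is fixed, such that:

1. $p_j+\varepsilon P\le\ell_A\le2p_j$ for all $j\in A$;
2. every time within distance $\gamma$ of $X_A$ is a feasible start for all $j\in A$;
3. the load is at most $1+330\varepsilon$.

*Proof.* **Padding.** Let $y_0=P$ and $y_{i+1}=y_i+\varepsilon\min\{y_i,\gamma\}$. A job with $p_j\in[y_i,y_{i+1})$ has *class* $i$ and padded length $\ell_j=y_{i+2}$. Then
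$$\varepsilon P\le\ell_j-p_j\le3\varepsilon\min\{p_j,\gamma\},\qquad \ell_j\le2y_i.\tag{3}$$
Each bundle will lie within one class, and $\ell_A$ will be its common padded length. This gives property 1.

**Bundles.** Consider the forward jobs of class $i$, and put
$$y=y_i,\qquad W=\sigma y/8,\qquad k=\lceil2\gamma/y\rceil+1.$$
Cut time into cells of length $W$. Sort the jobs starting in one cell by increasing $a_j$, and split them into consecutive bundles $A_1,\dots,A_n$. The first has at most $m$ jobs and all others have exactly $m$.

- For $g\le n-k$, call $A_g$ *regular*. Choose a uniformly random *donor* $j'\in A_{g+k}$, and set $X_{A_g}=a_{j'}+U$. Here $U$ is independent and uniform on $[-\gamma/2,\gamma/2]$.
- Call the other bundles *leftover*. For these, $X_A$ is uniform on the cell translated to the right by $W+2\gamma$.

Backward jobs are treated in the same way, except that we sort by decreasing $a_j$ and translate to the left. We make the distributions finite at the end of the proof.

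**Feasibility.** Jobs that are $m$ positions apart in the sorted order start at least $y$ apart, since otherwise $m+1$ jobs would run together. A forward donor therefore starts at least $(k-1)y\ge2\gamma$ after every job of the bundle it serves.

For both kinds of forward bundle and every $j\in A$, it follows that
$$a_j+3\gamma/2\ \le\ X_A\ \le\ a_j+2W+2\gamma.$$
Moreover,
$$2W+4\gamma\le\sigma y/4+4\varepsilon^2\sigma P\le\sigma p_j/2.$$
Hence every time within $3\gamma/2$ of $X_A$ is a feasible start for $j$. The backward case is symmetric.

**Load of regular bundles.** Fix a time $t$, and let $Z=[t-\gamma/2,t+\gamma/2]$. Each job is a possible donor for at most one bundle. It is chosen with probability $1/m$ and has the same padded length as that bundle. The regular bundles of all classes and both directions thus have total load at $t$ at most
$$\frac1{m\gamma}\sum_j\big|[a_j,a_j+\ell_j)\cap Z\big|.\tag{4}$$

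Consider the jobs of one machine in the asynchronous schedule. Their execution intervals contribute at most $\gamma$ to the sum. If the padding of a job meets $Z$, then the job ends in $Z'=[t-3\gamma/2,t+\gamma/2]$. All such jobs except the first run entirely within $Z'$. By (3), their paddings, including that of the first, have total length at most
$$3\varepsilon\gamma+3\varepsilon|Z'|=9\varepsilon\gamma.$$
Summing over the $m$ machines shows that (4) is at most $1+9\varepsilon$.

**Load of leftover bundles.** For one class and direction, each cell has at most $k$ leftover bundles, and the translated cells are disjoint. Their start times have total density at most $k/W$. Their load is therefore at most
$$\frac{k}{W}\cdot2y\le\frac{32}{\sigma}\left(\frac\gamma y+1\right).$$

The values $y_i<\gamma$ grow geometrically, so
$$\sum_{y_i<\gamma}\left(\frac{\gamma}{y_i}+1\right)\le\frac{2\gamma}{P}\cdot\frac{1+\varepsilon}{\varepsilon}\le3\varepsilon\sigma.$$
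There are at most $Q/(\varepsilon\gamma)\le\varepsilon\sigma$ classes with $\gamma\le y_i\le Q$, and each has $\gamma/y_i+1\le2$. Over both directions, the leftover load is at most $(64/\sigma)\cdot5\varepsilon\sigma=320\varepsilon$.

**Finite distributions.** Choose a rational $u\in(0,\gamma/2]$ that divides every $\ell_A$, and round each $X_A$ down to a multiple of $u$. The feasibility margin falls from $3\gamma/2$ to at least $\gamma$, which gives property 2.

For an integer $z$, a rounded placement contains $t\in[zu,(z+1)u)$ exactly when the original placement contains $(z+1)u$, up to an event of probability zero. Hence the load does not increase, which gives property 3. ∎

A narrower band, with ratio of order $\sigma$, can be synchronized almost without loss.

**Lemma 12.** Let $Q$ be rational with $1\le Q\le\varepsilon^5\sigma$. The scheduled jobs with lengths in $[1,Q]$ have a random synchronized schedule that contains each of them with probability at least $1-335\varepsilon$.

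*Proof.* Apply Lemma 11 with $P=1$ and $\gamma=Q/\varepsilon^3$, and put $\Lambda=1+330\varepsilon$. Draw all $X_A$ independently, and keep each bundle independently with probability $\theta=(1-3\varepsilon)/\Lambda$.

Cut time into cells of length $\gamma$, and assign each kept bundle to the cell containing $X_A$. If the lengths $\ell_A$ assigned to a cell sum to at most $\gamma$, run those bundles consecutively within the cell. This is feasible by property 2. Otherwise leave the cell empty.

Each $\ell_A$ is at most $2Q=2\varepsilon^3\gamma\le\varepsilon\gamma$. Integrate the load over a cell extended to the right by $2Q$. This shows that the expected total length assigned to the cell is at most
$$\theta\Lambda(\gamma+2Q)\le(1-2\varepsilon)\gamma.$$
The total is a sum of independent terms in $[0,2Q]$, so its variance is at most $2\varepsilon^3\gamma^2$.

Condition on a particular bundle being assigned to the cell. The other bundles are unaffected. By Chebyshev's inequality, their total length exceeds $(1-\varepsilon)\gamma$ with probability at most $2\varepsilon$. If it does not, everything fits. Each bundle therefore runs with probability at least $\theta(1-2\varepsilon)\ge1-335\varepsilon$. ∎

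Set $c=\varepsilon^{E+4}$, and suppose that $\Delta\le(c\sigma)^{2K-1}$. In particular, $c\sigma\ge1$. Scale time so that all lengths lie in $[1,\Delta]$.

**Algorithm 1: Synchronize**

1. Choose $v$ uniformly from $\{0,\dots,E-1\}$. Put $Q_0=\varepsilon^{5+v}\sigma$ and $P_b=(Q_0/\varepsilon)(\varepsilon^2\sigma)^{2(b-1)}$ for $b=1,\dots,K$.
2. Discard the jobs with lengths in $(Q_0,P_1)$.
3. For $b=1,\dots,K-1$, apply Lemma 11 to the jobs with lengths in $[P_b,P_{b+1})$, using $P=P_b$, $Q=P_{b+1}$ and $\gamma=\varepsilon^2\sigma P_b$.
4. Apply Lemma 2 to the union of these plans, with $\Lambda=(K-1)(1+330\varepsilon)$. Start each selected bundle at the left endpoint of its placement.
5. Independently apply Lemma 12 to the jobs of length at most $Q_0$. Keep a resulting batch $[t,e)$ if $e$ lies in no placement selected in Step 4.

### 5.3 Analysis

*Proof of Theorem 4(a).* We have $1\le c\sigma\le Q_0\le\varepsilon^5\sigma$ and $\varepsilon^2\sigma\ge1$, so the lemmas apply. Also $P_K>(c\sigma)^{2K-1}\ge\Delta$. Every job that is not discarded is therefore handled in Step 3 or Step 5.

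**Feasibility.** The batches of Step 4 are mutually disjoint, as are those of Step 5. Suppose that a batch $[t,e)$ produced in Step 5 meets a batch $[X,X+p)$ of Step 4, whose placement is $[X,X+\ell)$. Property 1 of Lemma 11 gives $\ell\ge p+\varepsilon P_1=p+Q_0$. Hence
$$X<e<X+p+Q_0\le X+\ell,$$
and Step 5 does not keep that batch.

**Profit.** The $E$ possible discarded ranges are disjoint, so each job is discarded with probability at most $\varepsilon$. Now fix $v$, and put $q=1/(1+\Lambda)$.

By Lemma 2, each job of Step 3 is scheduled with probability $q$. The same lemma shows that any fixed time lies in a selected placement with probability at most $q\Lambda=1-q$. By independence, each job of Step 5 is scheduled with probability at least $(1-335\varepsilon)q$. For $\varepsilon<1/335$, we obtain
$$\mathrm{SYNC}\ \ge\ \frac{(1-\varepsilon)(1-335\varepsilon)}{(1+330\varepsilon)K}\cdot\mathrm{ASYNC}.$$
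Choosing $\varepsilon$ small enough in terms of $\eta$ proves (a). In Theorem 4, we take the smaller of the constants $c$ obtained for (a) and (b). ∎

*Proof of the upper bounds in Theorem 3.* Lemma 10 gives the bound on $\Pi^{\rm gen}$, and also $\Pi\le m$.

Let $c$ be the constant of Theorem 4 for $\eta=1/2$. If $\sigma\ge c^{-2}$, then $K=1+\lceil\ln\Delta/\ln\sigma\rceil$ satisfies $(c\sigma)^{2K-1}\ge\sigma^{K-1/2}\ge\Delta$. Thus $\Pi\le3K/2$. If $\sigma<c^{-2}$, then $1+1/\sigma=O(1/\ln(1+\sigma))$, and Lemma 10 suffices. ∎

### 5.4 Extension to Flexible RU Configurations

The instance of Section 4.1 relies on a fixed split of the channel. If a wider RU is proportionally faster, a packet can instead be sent within its own asynchronous interval.

**Theorem 13.** Suppose that each job has a size $z_j$ with $p_{ij}=z_j/b_i$ for all usable pairs. Suppose also that every job can use a machine $0$ with $b_0=B$. Then
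$$\mathrm{ASYNC}\le(1+h)\,\mathrm{SYNC},\qquad\text{where } h=\max_i\frac{B/b_i}{\lfloor B/b_i\rfloor}<2.$$
Over such instances in which every $b_i$ divides $B$, with no bound on $m$ or $\Delta$, the supremum of ASYNC/SYNC is exactly 2 for every slack $\sigma>0$.

*Proof.* Let job $j$ use machine $i$ in the asynchronous schedule, and put $n_j=\lfloor B/b_i\rfloor$. Its execution interval contains the $n_j$ disjoint intervals of length $p_{0j}$ that start at $a_j,\ a_j+p_{0j},\ \dots$. Make $j$ a bundle by itself on machine 0, placed uniformly among these intervals.

The job adds load at most $1/n_j\le hb_i/B$, and only at times when it runs asynchronously. The total load is therefore at most $h$, and Lemma 2 gives the upper bound.

For the lower bound, take $G_0$ with $B=m$ and $m$ machines of bandwidth 1. Add one machine of bandwidth $m$, which is $m$ times faster. A batch uses either the wide machine alone or only narrow machines.

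On the wide machine, a level-0 job takes time $N/m$ and covers mass $1/(m\lambda)$, which equals its profit. So the non-tiny profit of every batch is still at most its mass. There are at most $m\lambda$ heavy batches. Counting tiny jobs as in Lemma 8 gives
$$\mathrm{SYNC}\le1+2m\lambda/N=1+2m/L,$$
whereas $\mathrm{ASYNC}=2-1/m$. Let $L\to\infty$ and then $m\to\infty$. ∎

For example, widths of 26, 52, 106, 242 and 484 tones with $B=484$ give $1+h<2.15$ under proportional rates.

## 6 Conclusion

We determined how much profit is lost to synchronized starts before any scheduling algorithm is chosen. With a fixed equal split, large slack reduces the loss only through its logarithm, and the limiting loss is an integer staircase with steps at odd powers of the slack. With proportional rates and a full-channel RU, the loss is bounded by a constant even without slack.

These are worst-case results. We have not optimized the constant $c$ in Theorem 4, and we make no claim about typical factory traffic. Our lower bounds use unequal profits, so the price for equal profits remains open. So does the price when rates grow sublinearly with RU width.
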